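\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\<{\langle}
\def\>{\rangle}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\Sp{{\mathbb S}}
\def\sT{{\sf T}}
\def\sF{{\sf F}}
\def\hR{\widehat R_n}
\def\eps{\varepsilon}
\def\de{{\rm d}}
\def\cA{{\mathcal A}}
\def\cD{{\mathcal D}}
\def\cE{{\mathcal E}}
\def\cG{{\mathcal G}}
\def\cL{{\mathcal L}}
\def\one{{\mathbf 1}}
\def\tw{\tilde w}
\def\op{{\rm op}}
\def\rsc{\rho_{\rm sc}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}
\newcommand{\step}[2]{\medskip\noindent{\bf Step #1.} \emph{#2}}

\title{The Landscape of Empirical Risk near a Degenerate Saddle}
\author{Claude}
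\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If the critical points of a population risk are non-degenerate, they correspond one-to-one to those of the empirical risk once the sample size $n$ exceeds the dimension $d$ by a logarithmic factor. We ask how many empirical critical points a degenerate saddle produces, and answer this question for maximum likelihood in a balanced mixture of two Gaussians. Here the population risk has two minima and one saddle.

We show that the saddle splits into at least $(1-o(1))d$ saddles, and that their mean number has a transition at $n\asymp d^2$, far above the sample size needed for estimation. For $n\gg d^2$ there are $(1+o(1))d$ of them with high probability. For $d^2/n\to\gamma$ their mean number is asymptotic to $d\,e^{\gamma/3}I_0(\gamma/3)$, where $I_0$ is the modified Bessel function. For $d\log d\ll n\ll d^2$ it is $d\exp\{(2/3+o(1))d^2/n\}$. Means are conditional on an explicit event of probability tending to one. We also determine the location and the index of these saddles. The proof compares the Kac--Rice formula of the risk with that of a linear eigenvalue problem, so that no expected determinant has to be evaluated.
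\end{abstract}

\section{Introduction}

A standard way to analyze a non-convex M-estimator is to study the population risk and then transfer its properties to the empirical risk. Mei, Bai and Montanari \cite{MBM} proved that this transfer is exact for strongly Morse risks. Under regularity conditions, of order $d\log d$ samples suffice for the two functions to have the same number of critical points, with the same indices.

One of their three examples falls outside this theorem. Let $z_1,\dots,z_n\in\R^d$ be i.i.d.\ with law $\frac12{\sf N}(De_1,I)+\frac12{\sf N}(-De_1,I)$, where $D>0$. The centers are estimated by minimizing
\begin{equation}\label{eq:risk}
\hR(\theta)=-\frac1n\sum_{i=1}^n\log\big(\phi_d(z_i-\theta_1)+\phi_d(z_i-\theta_2)\big),\qquad \theta=(\theta_1,\theta_2)\in\R^{2d},
\end{equation}
with $\phi_d$ the standard Gaussian density. The critical points of $\hR$ are the fixed points of the EM algorithm. The population risk has exactly three critical points \cite{XHM}: the minima $\theta_\pm=\pm(De_1,-De_1)$ and a saddle at $0$. In the coordinates $m=(\theta_1+\theta_2)/2$, $b=(\theta_1-\theta_2)/2$, the Hessian at the saddle is $\diag(I,-D^2e_1e_1^\sT)$. It has one negative eigenvalue and a kernel of dimension $d-1$.

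The negative eigenvalue is used in \cite{MBM} to exclude empirical local minima near the saddle. The kernel raises a different question. \emph{How many critical points does $\hR$ have there, and how many samples are needed before the landscape is as simple as its topology permits?} Our answer has three parts.

\begin{description}
\item[Splitting of the saddle.] For all $n\gg d\log d$, with high probability the saddle is replaced by $N\ge(1-o(1))d$ critical points. They satisfy $|b|^2\le(2+o(1))\sqrt{d/n}$, and $|b|$ determines their index to leading order. See Section \ref{sec:split}.

\item[A transition at $n\asymp d^2$.] With $\gamma=d^2/n$, the mean of $N$ is
\[
d\;e^{\gamma/3}I_0(\gamma/3)\;e^{o(1+\gamma)} .
\]
It matches the topological lower bound if and only if $n\gg d^2$. For $n=d^{3/2}$, the mean number of saddles is $\exp\{(2/3+o(1))\sqrt d\}$, although the gradient and Hessian converge uniformly. See Section \ref{sec:count}.

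\item[Counting without evaluating determinants.] We freeze the weights that appear in the Hessian and obtain a linear eigenvalue problem. Its Kac--Rice formula contains almost the same determinant as that of $\hR$, while its number of solutions is given by the semicircle law. The determinant cancels when the two formulas are divided.
\end{description}

\subsection{Notations}

We put
\[
\eps=\sqrt{d/n},\qquad \gamma=d^2/n,\qquad\text{so that}\qquad n\eps^2=d,\qquad n\eps^4=\gamma .
\]
The Euclidean norm is $|\cdot|$. On $\R^n$ we also use $\<u,y\>=u^\sT y/n$, $\|u\|=\<u,u\>^{1/2}$, $\<u\>=\<u,\one\>$ and $u\otimes y=uy^\sT/n$. Scalar functions and products act on vectors entrywise. We let $V=\one^\perp$, with orthogonal projection $P$, and give $\Sp=\{g\in V:\|g\|=1\}$ the uniform probability measure. The operator and nuclear norms are $\|\cdot\|_\op$ and $\|\cdot\|_*$. For an operator $B$ on $V$, its compression to $V\cap y^\perp$ is $B|_{y^\perp}$. We write $\rsc(x)=\sqrt{(4-x^2)_+}/2\pi$ and $\sF(x)=\int_x^\infty\rsc$. The letter $Z$ denotes a standard normal variable, and $c,C$ are positive constants independent of $n,d$.

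\section{Related literature}

\noindent\emph{Uniform convergence.} The correspondence theorem of \cite{MBM} requires the Hessian to be invertible at critical points. Li, Tang and Wakin \cite{LTW} allow degenerate strict saddles and transfer the local minima. Neither work counts the critical points near a degenerate saddle.

\vspace{0.25cm}

\noindent\emph{Gaussian mixtures.} The population landscape of \eqref{eq:risk} was determined in \cite{XHM}. With three or more components, even the population risk can have bad local minima \cite{Jin}. For univariate mixtures with unknown variances, specially constructed samples give arbitrarily many critical points \cite{ADS}. The role of covariance eigenvalues in the splitting of coincident centers is known from deterministic annealing \cite{RGF}, and the length scale $(d/n)^{1/4}$ is known from over-specified mixtures \cite{Dwi}. We know of no earlier count of the critical points of \eqref{eq:risk} near the saddle for random data.

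\vspace{0.25cm}

\noindent\emph{The Kac--Rice method.} For isotropic Gaussian fields, the expected absolute determinant can be expressed through the eigenvalue density of the GOE \cite{Fyo04,ABC}. This yields crossover formulas near the spherical $2$-spin model, which also involve Bessel functions \cite{FL,Fyo15}. These are the closest analogues of our result, and our comparison argument is a substitute for that exact identity. Maillard, Ben Arous and Biroli \cite{MBB} brought the method to empirical risks, and list a two-Gaussian mixture among its applications. We borrow their conditioning on the projections of the data. Later developments include \cite{AMS,MS,MBB26}. These works take $n/d$ constant and estimate the logarithm of the mean count up to $o(d)$. All the effects studied here are smaller than that error.

\section{Main results}

\begin{assumption}[Asymptotic regime]\label{ass}
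The separation $D>0$ is fixed, $d\to\infty$, and $n/(d\log d)\to\infty$.
\end{assumption}

Let $w_i(\theta)=b^\sT(z_i-m)$. This is half the posterior log-odds that $z_i$ belongs to the first component. It vanishes at the population saddle.

\begin{definition}
Fix a sufficiently small $\delta=\delta(D)>0$. A critical point $\theta$ of $\hR$ is \emph{central} if $\|w(\theta)\|\le\delta$. Its \emph{location} is $x(\theta)=|b|^2/\eps$. We write $N$ for the number of central critical points, and $N(I)$ for the number of those with $x(\theta)\in I$.
\end{definition}

\subsection{Splitting of the saddle}\label{sec:split}

\begin{theorem}\label{thm:split}
Under Assumption \ref{ass}, fix $r_0>\sqrt2D$. The following hold with probability tending to one.
\begin{enumerate}
\item[$(a)$] The critical points of $\hR$ in $\{|\theta|\le r_0\}$ are two local minima, close to $\theta_\pm$, and the $N$ central critical points. None of the latter is a local minimum.
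\item[$(b)$] Every central critical point has $x(\theta)\le2+o(1)$ and index $d\,\sF(x(\theta))+o(d)$.
\item[$(c)$] $N\ge(1-o(1))\,d$.
\end{enumerate}
\end{theorem}

Part $(c)$ is topological. About $d/2$ eigenvalues of the sample covariance exceed one, and the symmetry $b\mapsto-b$ forces a pair of critical points for each of them.

\subsection{The number of saddles}\label{sec:count}

Let $\xi\in V$ be the vector of centered first coordinates of the data. For a large constant $C_0=C_0(D)$, the event
\[
\cA=\Big\{\|\xi\|^2\ge1+D^2/2,\quad\<\xi^6\>\le C_0,\quad\max_i\xi_i^2\le C_0\log n\Big\}
\]
has probability tending to one. We write $\E_*$ for expectation conditional on $\cA$.

\begin{theorem}\label{thm:count}
Under Assumption \ref{ass}, with $I_0(t)=\frac1\pi\int_0^\pi e^{t\cos\varphi}\de\varphi$,
\begin{equation}\label{eq:main}
\E_*N=d\;e^{\gamma/3}I_0(\gamma/3)\;e^{o(1+\gamma)} .
\end{equation}
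Moreover, for every fixed interval $I\subseteq[0,2]$ of positive length,
\begin{equation}\label{eq:local}
\E_*N(I)=2d\;e^{o(1+\gamma)}\int_I\rsc(x)\exp\Big\{\frac\gamma6\,x^2(4-x^2)\Big\}\de x .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Under Assumption \ref{ass}, the following hold.
\begin{enumerate}
\item[$(a)$] If $n/d^2\to\infty$, then $N/d\to1$ in probability.
\item[$(b)$] If $d^2/n\to\gamma_0\in(0,\infty)$, then $\E_*N/d\to e^{\gamma_0/3}I_0(\gamma_0/3)>1$.
\item[$(c)$] If $n/d^2\to0$, then $\log(\E_*N/d)=(2/3+o(1))\,d^2/n$.
\end{enumerate}
\end{corollary}

The exponent in \eqref{eq:local} is largest at $x=\sqrt2$, where the index is about $(\frac14-\frac1{2\pi})d$.

\begin{remark}
Parts $(b)$ and $(c)$ of the corollary concern the mean. They give high-probability upper bounds by Markov's inequality. We do not prove that $N$ concentrates when $n=O(d^2)$.
\end{remark}

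\begin{remark}
Here is a heuristic reason for the scale $d^2$. On a sphere $|b|^2\asymp\eps$ orthogonal to $e_1$, the risk is a random quadratic form plus a random quartic form of relative variance $\eps^2$. The quadratic form alone has only its eigenvectors as critical points. The quartic term changes the Kac--Rice integrand by a factor $1+O(\eps^2)$ per dimension, and so becomes visible when $d\eps^2=\gamma$ is of order one.
\end{remark}

Appendix \ref{app:tools} collects general tools. Appendix \ref{app:red} reduces the critical point equations to the form $v=X^\sT f(Xv)/n$ with $X$ Gaussian. Theorem \ref{thm:count} is proved in Appendix \ref{app:count}, and the other statements in Appendix \ref{app:split}.

\appendix

\section{Some useful tools}\label{app:tools}

\subsection{Exponential moments on the sphere}

Gradients, Laplacians and Lipschitz constants on $\Sp$ refer to the Euclidean metric. Since $\Sp$ has radius $\sqrt n$, it satisfies log-Sobolev and Poincar\'e inequalities with absolute constants. We use two standard consequences \cite{BG}. If $\Gamma\ge0$ is $o(1)$-Lipschitz and $|\nabla\Phi|\le\Gamma$, then for fixed $p>0$ and large $n$,
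\begin{equation}\label{eq:lsi}
\log\E e^{p\Gamma^2}\le2p\,\E\Gamma^2,\qquad\log\E e^{\pm p(\Phi-\E\Phi)}\le Cp^2\,\E\Gamma^2 .
\end{equation}

Call a sequence of random variables $\cE$ \emph{negligible} if $\log\E e^{p|\cE|}=o(1+\gamma)$ for every fixed $p$. Sums of negligible variables are negligible. Applying \eqref{eq:lsi} to $|\Phi|$ gives the criterion
\begin{equation}\label{eq:crit}
\E|\Phi|+\E\Gamma^2=o(1+\gamma)\quad\Longrightarrow\quad\Phi\text{ is negligible.}
\end{equation}

\begin{lemma}\label{lem:laplace}
Let $\Phi$ be smooth on $\Sp$ and $\Gamma=|\nabla\Phi|$. Assume that $\Gamma$ is $o(1)$-Lipschitz, that $\Delta\Phi+j\Phi$ is negligible for a fixed $j>0$, and that $\E\Gamma^2=j\sigma^2+o(1+\gamma)$ with $\sigma^2=O(\gamma)$. Then $\Gamma^2-j\sigma^2$ and $o(1)\Phi$ are negligible. Further, if $p\ge0$ is bounded, $\cE$ is negligible and $\P(\cG^c)\le e^{-d}$, then
\[
\log\E\big[e^{p\Phi+\cE}\,1_{\cG}\big]=p^2\sigma^2/2+o(1+\gamma).
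\]
\end{lemma}

\begin{proof}
Since $\E\Delta\Phi=0$, we have $\E\Phi=o(1+\gamma)$. The first claim follows from \eqref{eq:crit} and the Poincar\'e inequality, using $|\nabla\Gamma^2|\le o(1)\Gamma$.

By \eqref{eq:lsi}, $\Lambda(p)=\log\E e^{p\Phi}$ is $O(1+\gamma)$. Let $\E_p$ be expectation under the density $e^{p\Phi-\Lambda(p)}$. By convexity its relative entropy is at most $\Lambda(2p)-2\Lambda(p)=O(1+\gamma)$. The entropy inequality gives $q\,\E_p|\cE'|\le O(1+\gamma)+\log\E e^{q|\cE'|}$ for every $q>0$. Hence $\E_p|\cE'|=o(1+\gamma)$ for every negligible $\cE'$. Integrating by parts,
\[
j\Lambda'(p)=-\E_p\Delta\Phi+o(1+\gamma)=p\,\E_p\Gamma^2+o(1+\gamma)=pj\sigma^2+o(1+\gamma),
\]
uniformly for bounded $p$. Thus $\Lambda(p)=p^2\sigma^2/2+o(1+\gamma)$. H\"older's inequality with an exponent close to one shows that adding $\cE$ does not change this estimate, in either direction. By Cauchy--Schwarz, $\cG^c$ contributes at most $e^{O(1+\gamma)-d/2}$, and $1+\gamma=o(d)$.
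\end{proof}

\subsection{Weighted Wishart matrices}

Let $B$ be a symmetric operator on a subspace $U\subset\R^n$ of codimension at most two. Let $X$ have $j\in\{d-2,d-1\}$ independent standard Gaussian columns in $U$, and put $W_B=X^\sT BX/n$. Let $n_+(B)$ be the number of eigenvalues of $W_B$ above one. For $j=d-2$ define
\[
M(B)=\E|\det(I-W_B)| .
\]

\begin{lemma}\label{lem:rmt}
Assume $\|B\|_\op\le C$, and let $\beta,s$ be the mean and standard deviation of the eigenvalues of $B$.
\begin{enumerate}
\item[$(a)$] $\E\|I-W_B\|_\op^{2j}\le\big(C(\eps+|1-\beta|)\big)^{2j}$.
\item[$(b)$] If $\beta=1-x\eps+o(\eps)$ with $x$ bounded, and $s=o(1)$, then $\E n_+(B)=d\,\sF(x)+o(d)$. If also $B$ has $O(1)$ negative eigenvalues, then $\P(|n_+(B)-d\,\sF(x)|\ge td)\le e^{-c(t)d^2}$ for fixed $t>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part $(a)$ follows from the Hanson--Wright inequality and a $1/4$-net of the sphere \cite{Ver}. For $(b)$, the spectral distribution of $(W_I-I)/\eps$ tends to $\rsc$ when $d\to\infty$ and $d/n\to0$ \cite{BY}. The expected squared Frobenius norm of $W_B-\beta W_I$ is $O(d\eps^2s^2)$. By the Hoffman--Wielandt inequality, the spectral distribution of $(W_B-I)/\eps+xI$ also tends to $\rsc$.

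Replacing $B$ by its positive part changes eigenvalue counts by $O(1)$. Then $n_+$ counts the singular values of $B^{1/2}X/\sqrt n$ above one. Approximate the step function from above and below by functions of slope $C(t)/\eps$. The resulting sums over singular values are $O(C(t))$-Lipschitz in $X$, and Gaussian concentration applies.
\end{proof}

The next lemma is what allows the determinants to cancel.

\begin{lemma}\label{lem:det}
Assume that $B$ has at least $3n/4$ eigenvalues in $[1/2,\infty)$, and that $B'-B$ is symmetric of rank at most $10$. Then
\[
|\log M(B')-\log M(B)|\le C\sqrt\gamma\,\|B'-B\|_* .
\]
\end{lemma}

\begin{proof}
We add the rank-one spectral components of $B'-B$ one at a time. So consider $B_t=B+taa^\sT$ with $|a|=1$, allowing ten fewer eigenvalues in $[1/2,\infty)$. By rotation invariance in $\R^j$, we may take $X=[X_0,\,y]$ with $y=\chi a+y_0$. Here $\chi^2$ is chi-square with $j$ degrees of freedom, and $y_0$ and the columns of $X_0$ are standard Gaussian in $U\cap a^\perp$, all independent. Put $H_0=I-X_0^\sT BX_0/n$, which is almost surely invertible. The Schur complement formula gives
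\[
\det(I-W_{B_t})=\det H_0\cdot\Big(1-\frac{y^\sT B_1y}n-\frac{t\chi^2}n\Big),\qquad B_1=B+\frac1nBX_0H_0^{-1}X_0^\sT B .
\]
Hence $t\mapsto M(B_t)$ is Lipschitz with constant $(j/n)\,\E|\det H_0|$.

Since $B_1-B$ has rank less than $d$, the compression of $B_1$ to $a^\perp$ has at least $n/2$ eigenvalues in $[1/2,\infty)$. Given $(X_0,\chi)$, the second factor is therefore a quadratic polynomial in $y_0$ with variance at least $1/(4n)$. The $L^1$ and $L^2$ norms of Gaussian polynomials of degree two are equivalent, so $M(B_t)\ge cn^{-1/2}\,\E|\det H_0|$ for all $t$. Thus $\log M(B_t)$ is Lipschitz with constant $Cd/\sqrt n=C\sqrt\gamma$.
\end{proof}

\subsection{The Kac--Rice formula}

Let $F(p,X)\in\R^k$ be smooth, with $p$ in a $k$-dimensional Riemannian manifold and $X$ Gaussian. Assume that $F$ is a submersion, jointly in $(p,X)$, at each of its zeros. By Sard's theorem the zeros of $F(\cdot,X)$ are almost surely non-degenerate. The area formula for the projection of $\{F=0\}$ onto $X$ gives, for $\varphi\ge0$,
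\begin{equation}\label{eq:KR}
\E\sum_{p:\,F(p,X)=0}\varphi(p,X)=\iint\delta_0(F)\,|\det\partial_pF|\,\varphi\;\de p\,\P(\de X).
\end{equation}
The Dirac factor $\delta_0(F)$ defines a measure on $\{F=0\}$, which may be computed in any coordinates.

\section{Reduction of the critical point equations}\label{app:red}

Write the centered $n\times d$ data matrix as $Y=[\xi,X]$. The matrix $X$ has $k=d-1$ independent standard Gaussian columns in $V$, independent of $\xi$. From now on $\xi$ is fixed and satisfies $\cA$. All estimates are uniform in $\xi$.

\subsection{Eliminating the midpoint and the signal direction}

Let $\bar z$ be the sample mean. Up to a constant,
\begin{equation}\label{eq:mb}
\hR=\tfrac12|m-\bar z|^2+\tfrac12|b|^2-\<\log\cosh w\> .
\end{equation}
Put $t=\tanh w$, $S=\diag(\sech^2w)$, $\mu=\<t\>$ and $\lambda=(1-\mu^2)^{-1/2}$. The critical point equations are $m=\bar z-\mu b$ and $b=\lambda^2Y^\sT t/n$. They give $w=Yb+h\one$ with $h=\mu|b|^2$.

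Write $b=\lambda\cdot(a,v)$ with $a\in\R$, $v\in\R^k$, and put $u=Xv$. Then $w=\lambda(u+a\xi)+h\one$, and the equations become
\begin{equation}\label{eq:aux}
a=\lambda\<\xi,t\>,\qquad\mu=\<t\>,\qquad h=\mu\lambda^3\<u+a\xi,t\>,
\end{equation}
together with $v=X^\sT(\lambda Pt)/n$. Equations \eqref{eq:aux} say that $\alpha=(a,h,\mu)$ is a stationary point of
\[
\cL(u,\alpha)=\big\<\log\cosh\big(\lambda(\mu)(u+a\xi)+h\one\big)\big\>-h\mu-a^2/2 .
\]

\begin{lemma}\label{lem:elim}
There are constants $\delta_1,\delta_2>0$ such that, for $u\in V$ with $\|u\|\le\delta_1$, Eq.~\eqref{eq:aux} has a unique solution $\alpha(u)$ with $|\alpha|\le\delta_2$. It is smooth and odd in $u$, and
\begin{equation}\label{eq:alpha}
|\alpha(u)|\le C\big(|\<\xi,\tanh u\>|+|\<\tanh u\>|\big).
\end{equation}
The function $G(u)=\cL(u,\alpha(u))$ is even, with gradient $f(u)=\lambda Pt$ for $\<\cdot,\cdot\>$. The Jacobian $J(u)$ of $f$ differs from
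\[
B(u)=\lambda^2PSP-\frac{\xi\otimes\xi}{\|\xi\|^2-1}
\]
by a symmetric operator of rank at most four and norm $O(\|u\|^{1/2})$.
\end{lemma}

\begin{proof}
We have $\|t\|\le C(\|u\|+|\alpha|)$, and $\<\xi^2,t^2\>\le C\|t\|$ on $\cA$. Direct differentiation then gives
\[
\nabla^2_\alpha\cL=\begin{pmatrix}\|\xi\|^2-1&0&0\\0&1&-1\\0&-1&0\end{pmatrix}+O(\|u\|+|\alpha|),\qquad\nabla_\alpha\cL(u,0)=\big(\<\xi,\tanh u\>,\<\tanh u\>,0\big).
\]
The displayed matrix has a bounded inverse, so the contraction principle gives $\alpha(u)$ and \eqref{eq:alpha}. Parity follows from $\cL(-u,-\alpha)=\cL(u,\alpha)$. Implicit differentiation gives
\[
J=\lambda^2PSP-\sum_{i,j}\big[(\nabla_\alpha^2\cL)^{-1}\big]_{ij}\,y_i\otimes y_j,\qquad y_i=\partial_{\alpha_i}(\lambda Pt).
\]
Here $\|y_1-\xi\|=O(\|u\|^{1/2})$ and $\|y_2\|+\|y_3\|=O(\|u\|)$.
\end{proof}

A central critical point has $\|u\|+|\alpha|\le C\delta$. For small $\delta$, the central critical points therefore correspond injectively to solutions of
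\begin{equation}\label{eq:red}
v=X^\sT f(Xv)/n,\qquad\|Xv\|<\delta_1 .
\end{equation}
Conversely, every solution with $\|Xv\|\le\delta/C$ gives a central critical point. The only solution with $Xv=0$ is $v=0$, which gives $\theta=(\bar z,\bar z)$.

\subsection{Estimates along a ray}

For $g\in\Sp$, let $W_2(g)$ be the quadratic Wasserstein distance between the empirical law of its entries and ${\sf N}(0,1)$. Define
\[
\zeta(g)=W_2(g)+\sup_{\varphi\ 1\text{-Lipschitz}}|\<\xi,\varphi(g)\>|,\qquad\cG=\{g:\zeta(g)\le\eps^{3/4}\}.
\]
If $\varphi$ is odd and $C$-Lipschitz, then $\<\xi,\varphi(g)\>$ and $\<\varphi(g)\>$ are both $O(\zeta)$.

\begin{lemma}\label{lem:zeta}
We have $\P(\zeta>\eps^{3/4}/2)\le e^{-cn\eps^{3/2}}$. The variables $n\eps\zeta^2$ and $d\eps\zeta$ are negligible.
\end{lemma}

\begin{proof}
For $n$ i.i.d.\ Gaussians, $\E W_2^2\le C(\log\log n)/n$ by \cite{BL}. Centering and normalizing the sample preserves this bound. The supremum in $\zeta$ is at most $\int|\<\xi,1_{g>y}\>|\de y$. Since $\xi$ is centered and $g$ is exchangeable, $\E\<\xi,1_{g>y}\>^2\le C\,\P(|g_1|\ge|y|)/n$. Hence $\E\zeta\le C\sqrt{(\log n)/n}=o(\eps^{3/4})$.

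The function $\zeta$ is $C/\sqrt n$-Lipschitz, which gives the tail bound. It also gives $\E[n\eps\zeta^2]\le C\eps\log n=C(\gamma/n)^{1/4}\log n=o(1+\gamma)$. Now apply \eqref{eq:lsi} with $\Gamma=\sqrt{n\eps}\,\zeta$, and note that $d\eps\zeta\le\gamma\eps+n\eps\zeta^2$.
\end{proof}

Fix $g\in\cG$, and let $u=rg$ and $\tau=r^2$. Evaluate $f,J,B$ at $u$, and let $\beta,s$ be the mean and standard deviation of the eigenvalues of $B$ on $V$. Put $T(y)=\tanh(ry)/r$ and
\[
\kappa=\frac{\<g,f\>}r,\qquad\eta=\frac{\|f\|^2}{\kappa^2\tau}-1,\qquad Q=1-\frac{\<g,Jg\>}\kappa,\qquad p=\frac{Jg-f/r}{\sqrt\kappa},\qquad A=-\partial_\tau B(\sqrt\tau g).
\]

\begin{lemma}\label{lem:ray}
If $\delta_1$ is small enough, the following hold uniformly in $g\in\cG$ and $0<r\le\delta_1$.
\begin{enumerate}
\item[$(a)$] $\kappa=\<g,T(g)\>+O(\zeta^2)$ and $\beta=\<\sech^2(rg)\>+O(\zeta^2+1/n)$. Also $c\tau-C\zeta^2\le1-\kappa\le C(\tau+\zeta^2)$.
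\item[$(b)$] $\kappa\sqrt\eta=\sqrt{2/3}\,\tau+O(\tau^2+\zeta)$ and $s=\sqrt2\,\tau+O(\tau^2+r\zeta+n^{-1/2})$.
\item[$(c)$] $c\tau\le Q\le C(\tau+\zeta^2)$ and $\|p\|^2\le CQ$.
\item[$(d)$] If $\tau=O(\eps)$, then $1-o(1)\le Q/2\tau\le(1+o(1))\<g^4\>/3$. Further, $\|p\|^2/Q\le C\eps\<g^6\>$ and $\|(B-I)f\|=o(\|f\|)$.
\item[$(e)$] If $\tau=O(\eps)$, then $A=P\diag(A_i)P$ with $A_i=(1+o(1))A_i^0+o(1)(1+\xi_i^2)$. Here $0\le A_i^0\le o(n)$, $\<A^0\>\to1$, and $\<\min(A^0,C)\>\ge3/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
A tilde denotes division by $r$. By \eqref{eq:alpha}, $\tilde\alpha=O(\zeta)$ and $\lambda=1+O(\tau\zeta^2)$. We have
\[
\tw=\lambda(g+\tilde a\xi)+\tilde h\one,\qquad f/r=\lambda PT(\tw).
\]
Thus $y=g$ and $y=\tw$ can both be coupled with $Z$ with $L^2$ error $O(\zeta)$. In particular, a positive fraction of their entries lie in $[1,2]$. Since $y^2\min(1,\tau y^2)\le C(\tau Z^4+(y-Z)^2)$, we also get
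\begin{equation}\label{eq:trunc}
\<y^2\min(1,\tau y^2)\>\le C(\tau+\zeta^2).
\end{equation}

\noindent{\bf Part $(a)$.} We have $\kappa=\lambda\<g,T(\tw)\>$ and $\beta=\lambda^2\<\sech^2(r\tw)\>+O(1/n)$. Replacing $\lambda$ by one costs $O(\zeta^2)$. Expand to second order in $\tilde a\xi+\tilde h\one$. The linear terms are $\tilde a\<\xi,\varphi(g)\>+\tilde h\<\varphi(g)\>$ with $\varphi$ odd and $C$-Lipschitz, so they are $O(\zeta^2)$. The remainders are $O(\zeta^2)$ because $\<\xi^4\>\le C$. The bounds on $1-\kappa$ follow from \eqref{eq:trunc} and from the entries in $[1,2]$.

\noindent{\bf Part $(b)$.} The number $\kappa\sqrt\eta$ is the distance from $\lambda T(\tw)$ to ${\rm span}(\one,g)$. As $T$ is $1$-Lipschitz, it is within $O(\zeta)$ of the $L^2$ distance from $T(Z)=Z-\tau Z^3/3+O(\tau^2)$ to ${\rm span}(1,Z)$. Likewise, $s$ is within $O(n^{-1/2})$ of the standard deviation of the entries of $\lambda^2\sech^2(r\tw)$. The function $\sech^2(ry)=1-\tau y^2+O(\tau^2y^4)$ is $r$-Lipschitz.

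\noindent{\bf Part $(c)$.} Let $\cD=r\partial_r$ at fixed $g$, and $K(y)=T(y)-y\sech^2(ry)=-r\partial_rT(y)$. Then $0\le K(y)/y\le\min(1,2\tau y^2/3)$. Put $q=\<\tw,K(\tw)\>$. As above, $c\tau\le q\le C(\tau+\zeta^2)$. The inequality $|y'K(y)|\le yK(y)+\tau y'^4$ gives $\<1+|\xi|,|K(\tw)|\>\le Cq$.

Divide \eqref{eq:aux} by $r$ to get
\[
\tilde a=\lambda\<\xi,T(\tw)\>,\qquad\tilde\mu=\<T(\tw)\>,\qquad\tilde h=\tau\tilde\mu\lambda^3\<g+\tilde a\xi,T(\tw)\>.
\]
The Jacobian of this system in $\tilde\alpha$ has a bounded inverse. Its derivative $r\partial_r$ at fixed $\tilde\alpha$ is $O(q)$. Hence $\cD\tilde\alpha=O(q)$ and $\cD\lambda=O(\tau\zeta)$. With scalar coefficients,
\begin{equation}\label{eq:Dw}
\cD\tw=O(\tau\zeta)\,\tw+O(q)\,\xi+O(q)\,\one .
\end{equation}
Now
\[
\sqrt\kappa\,p=\cD(f/r)=-\lambda PK(\tw)+\lambda PS\,\cD\tw+(\cD\lambda)PT(\tw).
\]
Thus $\|p\|^2\le C(\|K(\tw)\|^2+q^2)\le Cq$. Next take the inner product with $g$. We have $\lambda\<g,K(\tw)\>=q(1+O(\zeta))$, while $\<g,S\xi\>$ and $\<g,S\one\>$ are $O(\zeta+r^{1/2})$. This gives $Q=q\,(1+O(\zeta+r^{1/2}))$.

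\noindent{\bf Part $(d)$.} The function $yK(y)/2\tau$ lies between $0$ and $y^4/3$, and tends to $y^4/3$ locally uniformly. This proves the bounds on $Q/2\tau$. The bound on $\|p\|^2/Q$ follows from $\|K(\tw)\|^2\le C\tau^2\<g^6\>$ and $c\tau\le q\le C\eps$. Finally, $\|f/r-g\|=o(1)$, $\<\xi,g\>=o(1)$, and $\|t^2g\|=o(1)$ by \eqref{eq:trunc}.

\noindent{\bf Part $(e)$.} Differentiation gives $A_i=\lambda^2S_{ii}\big[T(\tw_i)(\tw_i+\cD\tw_i)-\cD\lambda/(\lambda\tau)\big]$. Take $A_i^0=S_{ii}T(\tw_i)\tw_i\in[0,\tw_i^2]$, and use \eqref{eq:Dw} together with $T(y)^2\le yT(y)$. The properties of $A^0$ hold because the empirical law of $\tw$ tends to ${\sf N}(0,1)$ in $W_2$.
\end{proof}

\section{Proof of Theorem \ref{thm:count}: The number of saddles}\label{app:count}

\step{1}{Two Kac--Rice formulas.}

For $g\in\Sp$ and $y\in V$, put $\kappa=\<g,y\>$ and $\eta=\|y\|^2/\kappa^2-1$. Define
\[
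\Psi(g,y)=e^{\ell(\kappa)}(1+\eta)^{-(k-1)/2}\,1_{\kappa>0},\qquad\ell(\kappa)=-\frac{n+k-2}2\log\kappa-\frac n{2\kappa},
\]
and $c_n=\frac12|S^{k-1}||S^{n-2}|(n/2\pi)^{(n+k-2)/2}$, where $|S^j|$ is the area of the unit $j$-sphere.

We first count the nonzero solutions of \eqref{eq:red}. Write $v=\sqrt\rho\,e$ with $|e|=1$, and let $X'$ be the restriction of $X$ to $e^\perp$. Then $u=Xv\sim{\sf N}(0,\rho I_V)$ is independent of $X'$. The components of $v-X^\sT f(u)/n$ along $e$ and $e^\perp$ are
\[
(\rho-\<u,f\>)/\sqrt\rho\qquad\text{and}\qquad-X'^\sT f/n .
\]
Varying $\rho$ and $X'$ at fixed $u$ shows that this map is a submersion at its zeros. The first component fixes $\rho=\<u,f\>=\kappa\tau$ and contributes a factor $\sqrt\rho$. The second has density $(n/2\pi\|f\|^2)^{(k-1)/2}$ at zero. Given that it vanishes, the columns of $X'$ are standard Gaussian in $V\cap f^\perp$. In polar coordinates for $v$ and $u=\sqrt\tau g$, Eq.~\eqref{eq:KR} gives
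\begin{equation}\label{eq:KR1}
\E\,\#\{\text{nonzero solutions}\}=\E_g\int_0^{\delta_1^2}\Xi(g,\tau)\,\de\tau,\qquad\Xi(g,\tau)=\frac{c_n}{2\tau}\,\Psi(g,f/r)\;\E|\det H| .
\end{equation}
Here $H=I-X^\sT JX/n$, under the conditional law just described. The formula remains valid under restrictions on $(g,\tau,X')$.

For $g\in\cG$, the $(e,e)$ entry of $H$ is $Q>0$, and the rest of that column is $-X'^\sT p/n$. Taking the Schur complement of this entry,
\begin{equation}\label{eq:schur}
\E|\det H|=Q\,M(B'),\qquad B'=\big(J+p\otimes p/Q\big)\big|_{f^\perp}.
\end{equation}

Now freeze $g\in\cG$, so that $B=B(\sqrt\tau g)$ is a deterministic path of operators. Consider the solutions $(e,\tau)$ of the linear problem
\[
e=X^\sT B(\sqrt\tau g)Xe/n,\qquad|e|=1 .
\]
They come in pairs $\pm e$, one pair for each passage of an eigenvalue through $1$. With $y=Xe$, that eigenvalue has velocity $-\<y,Ay\>$. The Jacobian of the equation is block triangular, with blocks $\<y,Ay\>$ and $I-X'^\sT BX'/n$. The component along $e$ imposes $\<y,By\>=1$, so $y=\omega/\sqrt{\<\omega,B\omega\>}$ with $\omega\in\Sp$. Scaling $y$ and varying $X'$ verifies the submersion condition. Count each solution with the sign of $\<y,Ay\>$. The same computation as above gives
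\begin{equation}\label{eq:KR2}
2\nu_g(\tau)=c_n\,\E_\omega\Big[\Psi(\omega,B\omega)\,\frac{\<\omega,A\omega\>}{\<\omega,B\omega\>}\,M\big(B|_{(B\omega)^\perp}\big)\Big],\qquad\nu_g(\tau)\equiv-\frac{\de}{\de\tau}\E\,n_+\big(B(\sqrt\tau g)\big).
\end{equation}

\step{2}{Discard atypical directions and large radii.}

Stirling's formula gives $c_ne^{-n/2}\le(C/\eps)^k$. Also $e^{\ell(\kappa)}(1+1/\kappa)^k\le e^{-n/2+Cd}$ for all $\kappa>0$.

For arbitrary $g$, Lemma \ref{lem:elim} and $\max_iw_i^2\le Cn\tau$ give $\|J(u)-J(0)\|_\op\le C(n\tau)^{1/4}$. Hence $\|f-Ju\|\le Cr(n\tau)^{1/4}$. Moreover,
\[
He=\frac{X^\sT(f-Ju)}{n\sqrt\rho},\qquad|\det H|\le|He|\,\|H\|_\op^{k-1},\qquad\frac{\|X\|_\op^2}n\le\frac1\kappa+\frac{\|X'\|_\op^2}n .
\]
Thus $\E|\det H|\le C^k(1+1/\kappa)^k(n\tau)^{1/4}$. By Lemma \ref{lem:zeta}, directions $g\notin\cG$ contribute to \eqref{eq:KR1} at most
\[
(C/\eps)^k\,n^{1/4}\,e^{-cn\eps^{3/2}}=o(1),
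\]
because $n\eps^{3/2}=d\eps^{-1/2}\ge n^{1/4}$.

Now let $g\in\cG$, and write $\tau=x\eps$ from here on. By \eqref{eq:schur} and Lemmas \ref{lem:rmt}.$(a)$ and \ref{lem:ray}, $\E|\det H|\le(C\eps(1+x))^k$. For $x\ge1$ we have $1-\kappa\ge c\tau$, so $\ell(\kappa)\le-n/2-cdx^2+Cd$. The range $x\ge x_*$ therefore contributes at most
\[
\int_{x_*}^\infty(Cx)^ke^{-cdx^2}\,\frac{\de x}x=o(1)
\]
for a large constant $x_*>2$. In the remaining steps $g\in\cG$ and $x\le x_*$.

In this range $\beta=1-x\eps+o(\eps)$ by Lemma \ref{lem:ray}.$(a)$. Since $\ell'(\kappa)=n(1-\kappa+O(\eps^2))/2\kappa^2$ near $\kappa=1$,
\begin{equation}\label{eq:ell}
\kappa-\beta=o(\eps)\quad\Longrightarrow\quad\ell(\kappa)-\ell(\beta)=\big(x/2+o(1)\big)\,n\eps\,(\kappa-\beta).
\end{equation}
We will express both formulas of Step 1 in terms of the quantity
\[
\Theta=c_n\,e^{\ell(\beta)}\,M(B|_{f^\perp}),
\]
which we never evaluate.

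\step{3}{Evaluate the linear formula.}

We claim that, uniformly in $g$ and $x$,
\begin{equation}\label{eq:lin}
2\nu_g(\tau)=\Theta\exp\big\{\gamma(x^4/2-x^2)+o(1+\gamma)\big\}.
\end{equation}
It suffices to prove this along an arbitrary sequence of choices of $(g,x)$. Call $\omega$ good if
\[
|\<\omega,(B-\beta)\omega\>|\le\eps^{5/4},\qquad\|(B-\beta)\omega\|\le\eps^{1/2},\qquad\<\omega,A\omega\>\ge1/4 .
\]
Since $s=O(\eps)$, the first two conditions fail with probability at most $e^{-cn\eps^{5/4}}$. This follows from the Hanson--Wright inequality, writing $\omega$ as a normalized Gaussian vector, and from Lipschitz concentration. For the third, use Lemma \ref{lem:ray}.$(e)$ and concentration of the Lipschitz functions $\<\min(A^0,C),\omega^2\>^{1/2}$ and $\|\xi\omega\|$. It fails with probability at most $e^{-cn/\log n}$. By Assumption \ref{ass}, $\P(\omega\text{ is not good})\le n^{-2}e^{-C'd}$ for every fixed $C'$ and large $n$.

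\emph{The determinant.} Let $y_1,y_2$ be Euclidean unit vectors along $f$ and $B\omega$, with signs chosen so that $|y_1-y_2|\ge\sqrt2$. Let $O$ be the reflection exchanging them. Then $B|_{y_2^\perp}$ is isometric to $(OBO)|_{y_1^\perp}$. The operator $OBO-B$ has rank at most two, and
\[
\|OBO-B\|_*\le C\big(|(B-I)y_1|+|(B-I)y_2|\big).
\]
This is always $O(1)$. For good $\omega$ it is $o(1)$, by Lemma \ref{lem:ray}.$(d)$. All but $o(n)$ eigenvalues of $B$ exceed $1/2$, so Lemma \ref{lem:det} applies. The ratio $M(B|_{(B\omega)^\perp})/M(B|_{f^\perp})$ is thus always $e^{O(\sqrt\gamma)}$, and is $e^{o(\sqrt\gamma)}$ for good $\omega$.

For every $\omega$ we have $\Psi(\omega,B\omega)/\<\omega,B\omega\>\le e^{\ell(\beta)+Cd}$ and $|\<\omega,A\omega\>|\le n$. Hence the $\omega$ that are not good contribute at most $\Theta e^{-d}$ to \eqref{eq:KR2}, in absolute value.

\emph{The velocity.} The function $\<\omega,A\omega\>-1$ has mean $o(1)$. Its gradient is bounded by $2|(A_i\omega_i)_i|/n$, which is $o(1)$-Lipschitz and has second moment $o(1)$. By \eqref{eq:crit} the function is negligible. So is $\log(\<\omega,A\omega\>/\<\omega,B\omega\>)$ on the good set.

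\emph{The weight.} Let $\Phi_0(\omega)=\eps\,\omega^\sT(B-\beta)\omega$. This is a harmonic quadratic polynomial on $V$, so $\Delta\Phi_0=-2(1-1/n)\Phi_0$. With $\kappa,\eta$ computed for the pair $(\omega,B\omega)$, the function $\Gamma=|\nabla\Phi_0|=2\eps|B\omega-\kappa\omega|$ is $C\eps$-Lipschitz, and
\[
\Gamma^2=4d\kappa^2\eta,\qquad\E\Gamma^2=(4+o(1))\,ds^2=8\gamma x^2+o(1+\gamma).
\]
Lemma \ref{lem:laplace} applies with $j=2$ and $\sigma^2=4\gamma x^2$. For good $\omega$, Eq.~\eqref{eq:ell} gives
\[
\log\Psi(\omega,B\omega)-\ell(\beta)=\big(\tfrac x2+o(1)\big)\Phi_0-\big(\tfrac18+o(1)\big)\Gamma^2=\tfrac x2\Phi_0-\gamma x^2+\text{negligible}.
\]
Since $(x/2)^2\sigma^2/2=\gamma x^4/2$, the lemma yields \eqref{eq:lin}. In particular $\nu_g>0$.

\step{4}{Evaluate the nonlinear integrand.}

Define
\[
\psi_\tau(y)=yT(y)-\sech^2(ry)-(1-\tau)(y^2-1),\qquad\Phi(g)=\eps\sum_{i=1}^n\psi_\eps(g_i).
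\]
Gaussian integration by parts gives $\E\psi_\tau(Z)=0$. Taylor's formula gives
\[
\psi_\tau=\tau p_1+\tau^2p_2+\tau^3p_3+O\big(\tau^4(1+y^{10})\big),\qquad p_1(y)=-\tfrac13(y^4-6y^2+3),
\]
where the $p_i$ are polynomials with $\E p_i(Z)=0$. The expansion may be differentiated in $y$. The functions $\psi_\tau$, $y\psi_\tau'$ and $\psi_\tau''$ have uniformly bounded second derivatives.

Let $\chi$ range over the functions $\psi_\tau-x\psi_\eps$, $x\le x_*$, and $\psi_\eps''-y\psi_\eps'+4\psi_\eps$. We claim that
\begin{equation}\label{eq:chi}
\sup_\chi\Big|\eps\sum_i\chi(g_i)\Big|\quad\text{is negligible.}
\end{equation}
The term $p_1$ cancels in each $\chi$. What remains is a combination of fixed centered polynomials with coefficients $O(\eps^2)$, plus $O(\eps^4(1+|y|^C))$. For a fixed centered polynomial, the sum over the entries of $g$ is $O(\sqrt n)$ in $L^1$. So the supremum has mean $O(\eps^3\sqrt n+n\eps^5)=O(\eps\sqrt\gamma+\eps\gamma)$. Its gradient is bounded by $\eps\sup_\chi|\chi'(g)|$, which is $C\eps$-Lipschitz and has second moment $O(n\eps^6)=o(\gamma)$. Now \eqref{eq:crit} proves \eqref{eq:chi}.

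The Laplacian on $\Sp$ is $\Delta_V-n^{-1}g^\sT\nabla^2(\cdot)\,g-(1-2/n)\,g^\sT\nabla$. Hence
\[
\Delta\Phi=\eps\sum_i\big(\psi_\eps''(g_i)-g_i\psi_\eps'(g_i)\big)+O(\eps),
\]
and $\Delta\Phi+4\Phi$ is negligible by \eqref{eq:chi}. The gradient of $\Phi$ on $\Sp$ is the projection of $\eps\psi_\eps'(g)$ onto $\{\one,g\}^\perp$. Its norm is $C\eps$-Lipschitz. Since $p_1'(Z)$ is orthogonal to $1$ and $Z$, its second moment is $(1+o(1))\,n\eps^4\,\E p_1'(Z)^2=(32/3+o(1))\gamma$. Thus Lemma \ref{lem:laplace} applies to $\Phi$ with $j=4$ and $\sigma^2=8\gamma/3$.

Now take $\kappa,\eta$ for the pair $(g,f/r)$. By Lemma \ref{lem:ray}.$(a)$ and $\|g\|=1$,
\[
\kappa-\beta=\<\psi_\tau(g)\>+O(\zeta^2+1/n).
\]
Coupling $g$ with $Z$ shows that $\<\psi_\tau(g)\>=O(\eps\zeta+\zeta^2)=o(\eps)$. So \eqref{eq:ell} applies. Combining it with \eqref{eq:schur}, \eqref{eq:chi} and Lemmas \ref{lem:det}, \ref{lem:zeta} and \ref{lem:ray}, we obtain
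\begin{align*}
\ell(\kappa)-\ell(\beta)&=\tfrac12x^2\,\Phi(g)+\text{negligible},\\
\tfrac{k-1}2\log(1+\eta)&=\tfrac13\gamma x^2+o(\gamma)+O(d\eps\zeta+d\zeta^2),\\
|\log(Q/2\tau)|&\le o(1)+\log_+\big(\<g^4\>/3\big),\\
\big|\log M(B')-\log M(B|_{f^\perp})\big|&\le C\sqrt\gamma\,\big(\eps^{1/4}+\min(1,\eps\<g^6\>)\big).
\end{align*}
The third bound is negligible because $\<g^4\>\to3$ in every $L^p$. The fourth is $o(\gamma)$ along subsequences with $\gamma\to\infty$. Along subsequences with $\gamma$ bounded, it is bounded and tends to zero in probability. So it is negligible too. Consequently there is one negligible variable $\cE(g)$ such that, for all $g\in\cG$ and $x\le x_*$,
\begin{equation}\label{eq:nonlin}
\Big|\log\frac{\Xi(g,\tau)}\Theta-\frac{x^2}2\Phi(g)+\frac{\gamma x^2}3\Big|\le\cE(g).
\end{equation}

\step{5}{Conclusion.}

Dividing \eqref{eq:nonlin} by \eqref{eq:lin} removes $\Theta$. After enlarging $\cE$,
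\[
\Xi(g,\tau)=2\nu_g(\tau)\exp\Big\{\frac{x^2}2\Phi(g)+\gamma\Big(\frac{2x^2}3-\frac{x^4}2\Big)+O(\cE(g))\Big\}.
\]
By Lemma \ref{lem:rmt}.$(b)$, $\int_{\eps I'}\nu_g(\tau)\de\tau=d\int_{I'}\rsc+o(d)$, uniformly in $g\in\cG$ and in intervals $I'\subseteq(0,x_*]$. Partition $(0,x_*]$ into intervals $I'$ whose common length $|I'|$ tends to zero so slowly that this error is $o(d|I'|)$. On each $I'$ we may replace $x$ in the exponent by a fixed point of $I'$, at a negligible cost. Integrate over $\tau$, and then over $g$ using Lemma \ref{lem:laplace}. The latter contributes $(x^2/2)^2\sigma^2/2=\gamma x^4/3$ to the exponent, and
\[
\frac{x^4}3+\frac{2x^2}3-\frac{x^4}2=\frac{x^2(4-x^2)}6 .
\]
Hence, for every fixed interval $I\subseteq(0,x_*]$,
\begin{equation}\label{eq:final}
\E_g\,1_\cG\int_{\eps I}\Xi\,\de\tau=2d\,e^{o(1+\gamma)}\int_I\big(\rsc(x)+o(1)\big)\,e^{\gamma x^2(4-x^2)/6}\,\de x .
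\end{equation}
If $I\cap[0,2]$ has positive length, the term $o(1)$ is absorbed in $e^{o(1+\gamma)}$. This is clear for bounded $\gamma$. For $\gamma\to\infty$ it follows from Laplace's method, since the exponent is nonnegative on $[0,2]$ and negative beyond.

The solutions counted in \eqref{eq:final} are central, and satisfy $|b|^2=\lambda^2\tau(\tilde a^2+\kappa)=(1+o(1))\tau$. Their location is therefore $x+o(1)$. Apply \eqref{eq:final} to intervals slightly smaller and larger than $I$, and use Step 2. This proves \eqref{eq:local}, and the same formula for $N$ with $I=[0,2]$. Finally, substitute $x=2\sin\varphi$ and symmetrize under $\varphi\mapsto\pi/2-\varphi$:
\[
2\int_0^2\rsc(x)\,e^{\gamma x^2(4-x^2)/6}\de x=\frac4\pi\int_0^{\pi/2}\cos^2\varphi\;e^{\gamma(1-\cos4\varphi)/3}\de\varphi=e^{\gamma/3}I_0(\gamma/3).
\]
This proves \eqref{eq:main}. \qed

\section{Proof of Theorem \ref{thm:split} and Corollary \ref{cor}}\label{app:split}

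With high probability, $\cA$ holds, $|\bar z|=o(1)$, $\|Y\|_\op\le C\sqrt n$, and all eigenvalues of $X^\sT X/n$ are within $(2+o(1))\eps$ of one. We work on this event.

\medskip\noindent{\bf Part $(a)$.} We use the following known facts.
\begin{itemize}
\item The only population critical points are $\theta_\pm$ and $0$ \cite[Corollary 4]{XHM}.
\item On neighborhoods of these points of size independent of $d$, the least eigenvalue of the population Hessian is at least $c$ near $\theta_\pm$, and at most $-c$ near $0$ \cite[Section 4.5 and its proof]{MBM}.
\item On a ball of fixed radius, the empirical gradient and Hessian converge uniformly in probability, at rate $\sqrt{d(\log n)/n}$ \cite[Sections 3.1 and 4.5]{MBM}.
\end{itemize}
By rotation invariance about $e_1$, the norm of the population gradient can be computed in dimension three. For fixed small $\delta'>0$, it is therefore bounded below on $\{|\theta|\le r_0\}$ outside the $\delta'$-neighborhoods of the three points, uniformly in $d$. So, with high probability, $\hR$ has exactly one critical point near each of $\theta_\pm$, and it is a local minimum. Every other critical point in the ball has $|\theta|\le\delta'$ and is not a local minimum. Such a point has $\|w\|\le C\delta'$, and is central if $\delta'$ is small. Conversely, the critical point equations show that a central point has $|\theta|\le C\delta$.

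\medskip\noindent{\bf Part $(b)$.} By Step 2 and Markov's inequality, with high probability every nonzero solution of \eqref{eq:red} has $g\in\cG$ and $x\le x_*$. It then satisfies $\|Xe\|^2=1/\kappa=1+x\eps+o(\eps)$, so $x\le2+o(1)$.

By \eqref{eq:mb}, the Hessian of $\hR$ in $(m,b)$ equals
\[
\begin{pmatrix}I&\mu I\\\mu I&I-Y^\sT SY/n\end{pmatrix}
\]
up to a matrix of bounded rank. Up to $O(1)$, its index is the number of eigenvalues of $\lambda^2Y^\sT SY/n$ above one. By interlacing, this is $n_+(B|_{f^\perp})+O(1)$, computed with $X'$. By Lemma \ref{lem:rmt}.$(b)$, it differs from $d\,\sF(x)$ by a fixed multiple of $d$ with conditional probability at most $e^{-cd^2}$.

Restrict \eqref{eq:KR1} to this event. Apply Cauchy--Schwarz to the determinant in $M(B')$, and use Lemma \ref{lem:rmt}.$(a)$ and $Q\le C\tau\<g^4\>$. The expected number of exceptional points is at most $C^de^{-cd^2/2}=o(1)$. For $v=0$, Lemma \ref{lem:rmt}.$(b)$ applies directly.

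\medskip\noindent{\bf Part $(c)$.} We use Clark's theorem \cite{Cla} in the following form. Let $L:\R^k\to\R$ be even, $C^1$ and coercive, with $L(0)=0$. If $L<0$ on a centered sphere in a $j$-dimensional subspace, then $L$ has at least $j$ pairs of critical points with negative value.

Solutions of \eqref{eq:red} are the critical points of the even function $L(v)=|v|^2/2-G(Xv)$. Its Hessian at zero is a rank-one perturbation of $I-X^\sT X/n$. With high probability it has $j=(1/2-o(1))d$ negative eigenvalues, and so $L<0$ on a small sphere in a $j$-dimensional subspace.

Apply Lemma \ref{lem:zeta} on an $\eps$-net of the unit sphere of $\R^k$, which has at most $(3/\eps)^k$ points. With high probability, $Xv/\|Xv\|\in\cG$ for all $v\ne0$. By \eqref{eq:alpha} and $\|Xv\|=(1+o(1))|v|$,
\[
L(v)=|v|^2/2-\E\log\cosh(|v|Z)+o(1)>0\qquad\text{for }\delta'\le|v|\le2\delta',
\]
where $\delta'>0$ is fixed and small. Interpolate between $L$ and $|v|^2$ on this shell with a radial cutoff. The resulting function is even and coercive, and is positive for $|v|\ge\delta'$. Clark's theorem gives $2j$ critical points with $|v|<\delta'$. They are central if $\delta'$ is small enough. \qed

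\begin{proof}[Proof of Corollary \ref{cor}]
If $\gamma\to0$, then $\E_*N/d\to1$ by Theorem \ref{thm:count}, and $\E_*(1-N/d)_+\to0$ by Theorem \ref{thm:split}.$(c)$. Hence $\E_*|N/d-1|\to0$, which gives $(a)$. Parts $(b)$ and $(c)$ follow from \eqref{eq:main} and $\log I_0(t)=(1+o(1))t$ as $t\to\infty$.
\end{proof}

\end{document}
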